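\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Cubic Law for Consensus: Optimal Block Gossip on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Block gossip reaches average consensus by repeatedly averaging over small subgraphs of a network. For every connected network on $n$ nodes, we determine up to absolute constants the best rate attainable with blocks of at most $M$ edges, and we construct such blocks in polynomial time. The answer obeys a cubic law. Until the rate reaches its trivial limit of order $M/n$, optimal blocks outperform optimal pairwise gossip by a factor whose order lies between $M^3/\min\{M,\log(2n/M)\}$ and $M^3$. Both extremes occur, and the factor has order $M^3$ on all planar and doubling networks. If blocks may depend on the current values, a cubic law holds on every network with no logarithmic loss. Our lower bounds on communication apply to arbitrary schedules. We also show that cliques and independent edge sets give no saving in communication over pairwise gossip, and that optimal path gossip costs $\Theta(n\log^2 n)$ messages on the worst network.
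\end{abstract}

\maketitle

\section{Introduction}

Suppose that each node of a network stores a number, and that every node must find the mean of these numbers by talking to its neighbors. In \emph{pairwise gossip}, the two ends of a random edge replace their values by their average, and this step is repeated~\cite{boyd}. The method needs no memory beyond one value per node, but it can be slow even with optimal edge probabilities. Halving the error takes order $n^2$ messages on a square lattice with $n$ nodes, and order $n^3$ on a cycle.

\emph{Block gossip} activates several edges at once and averages over each connected component that they form. Loizou and Richt\'arik~\cite{lr16,lr19} identified it with the block Kaczmarz method for the incidence matrix of the network. Haddock, Jarman and Yap~\cite{hjy} used this connection to bound the rate of any given collection of blocks, and compared independent edge sets, paths, cliques and general connected subgraphs. As they point out, one would like to select the blocks that make the rate as good as possible.

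This leaves a design problem. Given a network and a limit on the block size, which blocks should be used, and how much do they gain? The bound of~\cite{hjy} can certify at most an $M$-fold gain from blocks of $M$ edges, which only pays for the extra messages in each step. On lattices, however, long paths are known to do far better~\cite{bdtv}. We solve the design problem up to constant factors, and find that a gain of nearly $M^3$ is available on every network until the rate saturates.

\subsection{Contributions}

Our results hold for all connected networks and all block sizes.
\begin{itemize}
\item We characterize the optimal rate of block gossip and give blocks that attain it up to a constant factor. No schedule chosen in advance, however correlated or time-varying, halves the error with fewer messages by more than a constant factor.
\item We prove the cubic law for the gain over pairwise gossip, and show that its logarithmic correction is necessary. We also determine the optimal cost when blocks may be chosen after seeing the values.
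\item We compare the path, clique and independent edge set protocols with the optimum. Paths are optimal up to an additive $O(n\log^2(2M))$ messages, and this term is sharp. The other two families give no saving over pairwise gossip.
\end{itemize}
We count the messages used for averaging. We do not count the work of designing the blocks or finding routes, and we do not optimize constants.

\subsection{Organization}

Sections~\ref{subsec:notation}--\ref{subsec:related} contain the definitions, the main results and a discussion of earlier work. Section~\ref{sec:optimal} constructs the optimal blocks and proves the lower bounds. Section~\ref{sec:speedup} proves the cubic law and its sharpness. Section~\ref{sec:sampling} treats special families of blocks and gives an explicit sampling rule.

\subsection{Notation and Definitions}\label{subsec:notation}

Throughout, $\G=(\V,\mathcal{E})$ is a connected graph with $n\ge2$ nodes, $m$ edges, incidence matrix $\ve Q$ and graph distance $\rho$, and $1\le M\le n-1$ is an integer. The \emph{power} $\G^M$ joins any two distinct nodes at distance at most $M$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and logarithms are natural unless marked otherwise.

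We view a map $f:\V\to\mathbb{R}^q$ as an $n\times q$ matrix and write $\norm{f}^2=\sum_v|f(v)|^2$, where $|\cdot|$ is the Euclidean norm. The mean of $f$ over a node set $S$ is $f_S$, and $\Var f=\frac1n\sum_v|f(v)-f_\V|^2$. Note that $\sqrt{\Var f}$ is a seminorm bounded by $\norm f/\sqrt n$. We call $f$ \emph{$L$-Lipschitz on} a graph if $|f(u)-f(v)|\le L$ for each edge $uv$ of that graph.

A \emph{block} is a nonempty set $\tau\subseteq\mathcal E$. Let $\ve P_\tau=\ve Q_\tau^\dagger\ve Q_\tau$ be the orthogonal projector onto the span of the rows of $\ve Q$ indexed by $\tau$. Starting from $\ve c_0=\ve c$, block gossip computes
\[
\ve c_k=(\ve I-\ve P_{\tau_k})\ve c_{k-1},
\]
which averages the values on each component of $\tau_k$. Its target is $\ve c^*=\operatorname{mean}(\ve c)\ve 1$. With $S$ running over the node sets of the components of $\tau$, we have
\begin{equation}\label{eq:form}
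\norm{\ve P_\tau f}^2=\sum_S\sum_{v\in S}|f(v)-f_S|^2=\sum_S\frac1{|S|}\sum_{\{u,v\}\subseteq S}|f(u)-f(v)|^2 .
\end{equation}
In particular, if $\tau$ is connected with node set $S$, then Jensen's inequality gives
\begin{equation}\label{eq:means}
|A|\,|f_A-f_S|^2\le\norm{\ve P_\tau f}^2\qquad\text{for all nonempty }A\subseteq S.
\end{equation}

\begin{definition}
The \emph{rate} $\gamma(\mu)$ of a distribution $\mu$ on blocks is the least eigenvalue of $\E_\mu\ve P_\tau$ on $\ve 1^\perp$. We write $\gamma_M(\G)$ for the largest rate of a distribution on blocks with at most $M$ edges.
\end{definition}

Thus $\gamma_1(\G)$ is the rate of optimal pairwise gossip. If blocks are drawn independently from $\mu$, then
\begin{equation}\label{eq:rate}
(1-\gamma(\mu))^{2k}\le\max_{\ve c\ne\ve c^*}\frac{\E\norm{\ve c_k-\ve c^*}^2}{\norm{\ve c-\ve c^*}^2}\le(1-\gamma(\mu))^k .
\end{equation}
These standard bounds follow from $\E\ve c_k=(\ve I-\E_\mu\ve P_\tau)^k\ve c$ and from Pythagoras' theorem, respectively.

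The \emph{cost} of a block is $w(\tau)=\tr\ve P_\tau=\sum_S(|S|-1)\le|\tau|$. An update can be carried out with $2w(\tau)$ messages along a spanning forest. Let $\B_M$ be the family of blocks whose components each have at most $M+1$ nodes. It contains every block with at most $M$ edges, and every node-disjoint union of such blocks.

\begin{definition}
Let $\B$ be a family of blocks. Its \emph{oblivious cost} $\cost(\B)$ is the infimum of $\E\sum_jw(\tau_j)$ over random finite sequences $\tau_1,\dots,\tau_k\in\B$ that do not depend on $\ve c$ and satisfy
\[
\E\norm{\ve c_k-\ve c^*}^2\le\tfrac14\norm{\ve c-\ve c^*}^2\qquad\text{for every }\ve c .
\]
Its \emph{adaptive cost} $\cost^{\rm ad}(\B)$ is the maximum over $\ve c$ of the least total cost of a sequence in $\B$, which may depend on $\ve c$, with $\norm{\ve c_k-\ve c^*}\le\frac12\norm{\ve c-\ve c^*}$.
\end{definition}

\begin{definition}
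For a connected graph $\mathcal H$ on $\V$, let $\sigma(\mathcal H)^2$ be the largest variance of a $1$-Lipschitz map on $\mathcal H$ with values in a Euclidean space of any dimension. Let $s(\mathcal H)^2$ be the largest variance of a real-valued one.
\end{definition}

The number $s(\mathcal H)^2$ is the \emph{spread constant} of Alon, Boppana and Spencer~\cite{abs}. The indicator of $\lfloor n/2\rfloor$ nodes shows that
\begin{equation}\label{eq:floor}
\sigma(\mathcal H)^2\ge s(\mathcal H)^2\ge 2/9 .
\end{equation}

Finally, $\theta(\G)$ denotes Ball's \emph{Markov type $2$ constant}~\cite{ball} of the metric $\rho$. We use only that every stationary reversible Markov chain on $\V$ satisfies
\begin{equation}\label{eq:type}
\E\rho(X_0,X_t)^2\le\theta(\G)^2\,t\,\E\rho(X_0,X_1)^2\qquad(t\ge1).
\end{equation}
Ding, Lee and Peres~\cite[Corollary 3.3]{dlp} proved that $\theta(\G)\lesssim1$ for planar graphs, that $\theta(\G)\lesssim q^2$ for graphs with no $K_q$ minor, and that $\theta(\G)\lesssim\log(1+\kappa)$ if $\rho$ has doubling constant $\kappa$.

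\subsection{Main Results}\label{subsec:main}

Our main result compares the best blocks of size $M$ with the best single edges.

\begin{theorem}[Cubic law]\label{thm:cubic}
Let $\Lambda=\min\{M,\ \log(2n/M),\ \theta(\G)^2\}$. Then
\[
\min\left\{\frac Mn,\ \frac{M^3}{\Lambda}\gamma_1(\G)\right\}\ \lesssim\ \gamma_M(\G)\ \le\ \min\left\{\frac M{n-1},\ M^3\gamma_1(\G)\right\}.
\]
\end{theorem}

The two sides have the same order on planar graphs, on graphs excluding a fixed minor, and on graphs of bounded doubling constant. In general, neither $M$ nor $\log(2n/M)$ can be replaced in $\Lambda$ by a quantity of smaller order; see Proposition~\ref{prop:sharp}.

\begin{remark}
Suppose that $d$ blocks of at most $M$ edges cover each edge at least $r$ times, and that $\lambda_{\max}(\ve Q_\tau\ve Q_\tau^\top)\le\beta$ for each block. The rate guaranteed in~\cite{hjy} is $r\alpha(\G)/(\beta d)$, where $\alpha(\G)$ is the algebraic connectivity. Since $rm\le dM$ and $\beta\ge2$, and uniform pairwise gossip has rate $\alpha(\G)/(2m)$, that guarantee never exceeds $M\gamma_1(\G)$.
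\end{remark}

The cubic law rests on a characterization with no logarithmic loss. It says that block gossip on $\G$ costs as much as pairwise gossip would if an exchange over $M$ hops cost a single message.

\begin{theorem}\label{thm:char}
We have
\[
10^{-4}M\gamma_1(\G^M)\le\gamma_M(\G)\le M\gamma_1(\G^M)=\frac{M}{2n\,\sigma(\G^M)^2},
\qquad
\cost(\B_M)\asymp n\,\sigma(\G^M)^2 .
\]
Both optima are attained, up to absolute constants, by independent sampling from an explicit list of at most $n^2$ trees with at most $M$ edges each. The list and the probabilities can be computed in polynomial time.
\end{theorem}

When blocks may depend on the current values, one graph parameter governs all block sizes.

\begin{theorem}\label{thm:adaptive}
We have
\[
\cost^{\rm ad}(\B_M)\asymp n+\frac{n\,s(\G)^2}{M^2}\asymp n+\frac{\cost^{\rm ad}(\B_1)}{M^2}.
\]
A greedy choice from the list of Theorem~\ref{thm:char} halves the error in $O\!\left(n/M+n\,s(\G)^2/M^3\right)$ iterations.
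\end{theorem}

Our last theorem concerns the families compared in~\cite{hjy}. Let $\mathcal P_M$ be the family of paths with at most $M$ edges, and let $\mathcal P$ be the family of all paths.

\begin{theorem}\label{thm:families}\leavevmode
\begin{enumerate}
\item If $\mu$ is supported on independent edge sets, cliques, or node-disjoint unions of cliques, then $\gamma(\mu)\le\gamma_1(\G)\,\E_\mu w(\tau)$. The oblivious cost of all these blocks together is $\asymp1/\gamma_1(\G)$, as it is for single edges.
\item On every graph, $\cost(\B_M)\le\cost(\mathcal P_M)\lesssim\cost(\B_M)+n\log^2(2M)$.
\item If $n\ge3(M+1)$, there is a tree on $n$ nodes for which $\cost(\B_M)\lesssim n$, while both $\cost(\mathcal P)$ and $\cost^{\rm ad}(\mathcal P)$ are $\gtrsim n\log^2(2M)$.
\end{enumerate}
In particular, the maximum of $\cost(\mathcal P)$ over connected graphs on $n$ nodes has order $n\log^2n$.
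\end{theorem}

\begin{remark}
By repetition, each upper bound on cost gives relative error $\varepsilon$ after multiplication by $\lceil\log_2(1/\varepsilon)\rceil$. For independent sampling,~\eqref{eq:rate} gives lower bounds at every accuracy. For arbitrary schedules, our lower bounds concern constant accuracy only, as some schedules reach exact consensus in finite time~\cite{clique}.
\end{remark}

\subsection{Related Work}\label{subsec:related}

We describe the closest results on gossip, and then the sources of the ideas in our proofs.

\textbf{Gossip protocols and block Kaczmarz.} Boyd, Ghosh, Prabhakar and Shah~\cite{boyd} optimized pairwise gossip by semidefinite programming. Geographic gossip~\cite{dsw} averages distant pairs, but pays for the whole route in each exchange. B\'en\'ezit, Dimakis, Thiran and Vetterli~\cite{bdtv} averaged along the route as well, and obtained cost $O(n)$ on grids and random geometric graphs. Their result is the nearest precursor of ours. It uses the geometry of those networks, and Theorem~\ref{thm:families} shows that it cannot extend to all graphs. Clique protocols are studied in~\cite{clique}. A superlinear speedup for random blocks is reported in~\cite{lr16}. The analysis in~\cite{hjy} extends the paving bound of Needell and Tropp~\cite{nt}. None of these works determines the optimal dependence on the block size. Momentum methods~\cite{hbm,lr19} accelerate gossip by storing extra variables, and they lie outside our model.

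\textbf{Embeddings and Lipschitz maps.} The identity $\gamma_1(\mathcal H)=1/(2n\sigma(\mathcal H)^2)$ is the duality of Sun, Boyd, Xiao and Diaconis~\cite{sbxd} and of G\"oring, Helmberg and Wappler~\cite{ghw}. Lemma~\ref{lem:dual}(1) is its direct extension to blocks. Inequality~\eqref{eq:union}, which handles arbitrary schedules, is a form of Gao's union bound for products of projectors~\cite{gao}. Lemma~\ref{lem:smooth} is related to the extension theorems of Minty~\cite{minty} and of Johnson and Lindenstrauss~\cite{jl}. Applying the latter to a net would give the same logarithmic Lipschitz bound, but an approximation error of order $\sqrt{\log n}$, whereas we need a constant. Combining Markov type with a spectral gap is a familiar device in metric geometry; see~\cite{naor}. Our analysis of paths uses the dyadic argument and the logarithmic example from the theory of bounded mean oscillation~\cite{jn}.

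\section{Convergence with Optimal Blocks}\label{sec:optimal}

In this section we prove Theorem~\ref{thm:char}. We first express the cost of a family of blocks through the maps that vary little on each of its members.

Call $f$ \emph{admissible} for $\B$ if $\norm{\ve P_\tau f}^2\le w(\tau)$ for all $\tau\in\B$. Let $K(\B)$ be the supremum of $n\Var f$ over admissible maps, and let $K_1(\B)$ be the same supremum over real-valued admissible maps. Enlarging $\B$ cannot increase either number.

\begin{lemma}\label{lem:dual}
Suppose that $K(\B)<\infty$. Then
\begin{enumerate}
\item $\max_\mu\gamma(\mu)/\E_\mu w(\tau)=1/K(\B)$, where $\mu$ ranges over distributions on $\B$;
\item $K(\B)/4\le\cost(\B)\le3K(\B)$;
\item $K_1(\B)/4\le\cost^{\rm ad}(\B)\le2K_1(\B)+n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $\ve X\succeq0$ with $\ve X\ve 1=\ve 0$ and $\tr\ve X=1$ are exactly the matrices $ff^\top$ with $f_\V=0$ and $\norm f=1$. By the minimax theorem and scaling,
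\[
\max_\nu\min_{\ve X}\sum_{\tau\in\B}\nu_\tau\frac{\tr(\ve P_\tau\ve X)}{w(\tau)}
=\min_{\ve X}\max_{\tau\in\B}\frac{\tr(\ve P_\tau\ve X)}{w(\tau)}=\frac1{K(\B)},
\]
where $\nu$ ranges over distributions on $\B$. The substitution $\nu_\tau=\mu_\tau w(\tau)/\E_\mu w$ proves (1). By~\eqref{eq:rate}, it suffices to draw $\lceil(\log4)/\gamma(\mu)\rceil\le3/\gamma(\mu)$ blocks from a maximizing $\mu$. This gives the upper bound in (2).

For the upper bound in (3), let $\ve x\ne\ve 0$ be the current error, and choose the block that maximizes $\norm{\ve P_\tau\ve x}^2/w(\tau)$. This ratio is at least $\norm{\ve x}^2/K_1(\B)$, so the update multiplies the squared error by at most $e^{-w(\tau)/K_1(\B)}$. The error is therefore halved by the time the total cost first reaches $K_1(\B)\log4$. The last block costs less than $n$.

For the lower bounds, let $f\neq0$ be admissible with $f_\V=0$. Given any $\tau_1,\dots,\tau_k\in\B$, put $f_0=f$ and $f_j=(\ve I-\ve P_{\tau_j})f_{j-1}$. Then $\sum_j\norm{\ve P_{\tau_j}f_{j-1}}^2=\norm f^2-\norm{f_k}^2\le\norm f^2$, so Cauchy--Schwarz gives
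\[
\norm f^2-\langle f,f_k\rangle=\sum_j\langle\ve P_{\tau_j}f,\ve P_{\tau_j}f_{j-1}\rangle\le\Big(\sum_jw(\tau_j)\Big)^{1/2}\norm f .
\]
It follows that
\begin{equation}\label{eq:union}
\norm f-\norm{f_k}\le\Big(\sum_jw(\tau_j)\Big)^{1/2}.
\end{equation}
If $f$ is real-valued, take $\ve c=f$. Any sequence that halves the error then costs at least $\norm f^2/4$, which proves (3). For an oblivious schedule, apply its guarantee to each column of $f$ to obtain $\E\norm{f_k}^2\le\norm f^2/4$. Taking expectations in~\eqref{eq:union} and using Jensen's inequality on both sides gives $\E\sum_jw(\tau_j)\ge\norm f^2/4$.
\end{proof}

By~\eqref{eq:form}, a map is admissible for the single edges of a graph $\mathcal H$ exactly when it is $\sqrt2$-Lipschitz on $\mathcal H$. Part (1) thus recovers
\begin{equation}\label{eq:pair}
\gamma_1(\mathcal H)=\frac1{2n\,\sigma(\mathcal H)^2}.
\end{equation}

Our blocks consist of two clusters joined by a path. The path carries information over a distance of order $M$, and the clusters ensure that order $M$ nodes take part at each end.

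\begin{lemma}\label{lem:tour}
For each integer $1\le h\le n-1$, the nodes of $\G$ can be covered by at most $2n/h$ subtrees, each with between $h$ and $2h$ edges and each contained in a ball of radius $h$.
\end{lemma}

\begin{proof}
A spanning tree has a closed walk of length $2(n-1)$ that uses each edge exactly twice. Cover this walk by $\lceil(n-1)/h\rceil\le2n/h$ segments of exactly $2h$ steps, allowing the last two to overlap. Each segment uses at least $h$ distinct edges and stays within distance $h$ of its midpoint.
\end{proof}

Suppose that $M\ge5$, and put $h=\lfloor M/5\rfloor$, so that $5h\le M\le9h$. Assign to each node $v$ a subtree $S(v)$ from Lemma~\ref{lem:tour} that contains it. We call the assigned subtrees \emph{clusters}, and use the same symbol for a cluster and its node set. For $\rho(u,v)\le h$, let $\tau_{uv}$ be a spanning tree of the union of $S(u)$, $S(v)$ and a shortest path from $u$ to $v$. It has between $h$ and $5h$ edges, and $\tau_{vv}=S(v)$. Let $\mathcal D_M$ be the family of these \emph{dumbbells}. For $M\le4$, let $\mathcal D_M$ consist of the single edges. In both cases $\mathcal D_M$ has at most $n^2$ members, and each is a tree with between $M/9$ and $M$ edges.

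\begin{proposition}\label{prop:K}
We have
\[
2n\,\sigma(\G^M)^2\le K(\B_M)\le K(\mathcal D_M)\le46^2\,n\,\sigma(\G^M)^2 .
\]
The same holds with $K_1$ and $s$ in place of $K$ and $\sigma$.
\end{proposition}

\begin{proof}
Let $f$ be $1$-Lipschitz on $\G^M$ and let $\tau\in\B_M$. Two nodes in one component of $\tau$ are at distance at most $M$, so~\eqref{eq:form} gives
\begin{equation}\label{eq:half}
\norm{\ve P_\tau f}^2\le\sum_S\frac1{|S|}\binom{|S|}2=\frac{w(\tau)}2 .
\end{equation}
Hence $\sqrt2f$ is admissible, which proves the first inequality. The second holds because $\mathcal D_M\subseteq\B_M$.

Now let $f$ be admissible for $\mathcal D_M$. If $M\le4$, then $f$ is $4\sqrt2$-Lipschitz on $\G^M$ and we are done. If $M\ge5$, put $g(v)=f_{S(v)}$. Whether or not $f$ is admissible, we have
\begin{align}
\norm{f-g}^2&\le\sum_{\text{clusters }S}\norm{\ve P_Sf}^2,\label{eq:within}\\
|g(u)-g(v)|^2&\le\frac4h\norm{\ve P_{\tau_{uv}}f}^2\qquad\text{if }\rho(u,v)\le h.\label{eq:between}
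\end{align}
Indeed, each term $|f(v)-f_{S(v)}|^2$ appears on the right of~\eqref{eq:within}. For~\eqref{eq:between}, use~\eqref{eq:means} to compare both $g(u)$ and $g(v)$ with the mean of $f$ on $\tau_{uv}$.

By admissibility, the right side of~\eqref{eq:within} is at most $(2n/h)(2h)=4n$, and that of~\eqref{eq:between} is at most $20$. A path of length at most $M$ splits into at most nine paths of length at most $h$, so $g$ is $9\sqrt{20}$-Lipschitz on $\G^M$. Using~\eqref{eq:floor}, we conclude that
\[
\sqrt{\Var f}\le\frac{\norm{f-g}}{\sqrt n}+\sqrt{\Var g}\le2+41\sigma(\G^M)\le46\sigma(\G^M).
\]
If $f$ is real-valued then so is $g$, and the same proof applies to $K_1$ and $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
If $\mu$ is supported on blocks with at most $M$ edges, Lemma~\ref{lem:dual}(1) gives $\gamma(\mu)\le M/K(\B_M)$. The same lemma provides a distribution on $\mathcal D_M$ with rate at least $M/(9K(\mathcal D_M))$. The bounds on $\gamma_M(\G)$ now follow from Proposition~\ref{prop:K} and~\eqref{eq:pair}, since $9\cdot46^2/2<10^4$. The estimate for $\cost(\B_M)$ follows from Lemma~\ref{lem:dual}(2).

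To find the probabilities, maximize $\gamma$ over distributions $\mu$ on $\mathcal D_M$ subject to
\[
\sum_{\tau\in\mathcal D_M}\mu_\tau\ve P_\tau\succeq\gamma\left(\ve I-\tfrac1n\ve 1\ve 1^\top\right).
\]
This semidefinite program has polynomial size. Its value is $\gtrsim n^{-3}$ because $\sigma(\G^M)\le n$, so it can be solved to within a factor of two in polynomial time. The resulting distribution has rate $\gamma\gtrsim M/(n\sigma(\G^M)^2)$, and it halves the error at cost at most $3M/\gamma$.
\end{proof}

\begin{remark}
The method of~\cite{hjy} samples uniformly from a list of blocks that covers the edges. If repetitions are allowed, this restriction loses at most a factor of two. Add all single edges to $\mathcal D_M$, obtaining $d$ blocks, and list each block $\lfloor d\mu_\tau\rfloor+1$ times. The list has length at most $2d$, so each $\tau$ is drawn with probability at least $\mu_\tau/2$.
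\end{remark}

\section{Speedup from the Block Size}\label{sec:speedup}

To deduce the cubic law, we must compare $\sigma(\G^M)$ with $\sigma(\G)$. If $f$ is $1$-Lipschitz on $\G$, then $f/M$ is $1$-Lipschitz on $\G^M$. Therefore
\begin{equation}\label{eq:easy}
\sigma(\G^M)\ge\sigma(\G)/M\qquad\text{and}\qquad s(\G^M)\ge s(\G)/M .
\end{equation}
In the other direction, a $1$-Lipschitz map on $\G^M$ satisfies
\begin{equation}\label{eq:coarse}
|f(u)-f(v)|\le1+\rho(u,v)/M,
\end{equation}
but it may jump by $1$ across a single edge of $\G$. The next lemma smooths out these jumps.

\subsection{Smoothing}

\begin{lemma}\label{lem:smooth}
Let $f:\V\to\mathbb R^q$ be $1$-Lipschitz on $\G^M$. There is $g:\V\to\mathbb R^q$ such that $|f(v)-g(v)|\le4$ for every node $v$, and
\[
|g(u)-g(v)|^2\le\frac{41\min\{M,\log(2n/M)\}}{M^2}\qquad\text{for every edge $uv$ of }\G .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tour} with $h=M$ gives a set $Z$ of at most $2n/M$ nodes such that every node is within distance $M$ of $Z$. Put $\eta=1/\log(2n/M)$ and $\phi_v(z)=3\rho(v,z)^2/M^2$. For a probability vector $p$ on $Z$, define
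\[
J_v(p)=\sum_zp(z)|f(z)|^2-\Big|\sum_zp(z)f(z)\Big|^2-\sum_zp(z)\phi_v(z)-\eta\sum_zp(z)\log p(z).
\]
This function is strictly concave. Its maximizer $p_v$ has full support, because the entropy has infinite inward slope on the boundary of the simplex. Set $g(v)=\sum_zp_v(z)f(z)$.

We first show that $p_v$ is concentrated near $v$. Let $a_v=\sum_zp_v(z)\rho(v,z)^2/M^2$. The first two terms of $J_v(p_v)$ form the variance of $f$ under $p_v$. By~\eqref{eq:coarse}, this variance is at most $\sum_zp_v(z)|f(z)-f(v)|^2\le2+2a_v$. The entropy term is at most $\eta\log|Z|\le1$. Comparison with a point mass within distance $M$ of $v$ gives
\[
-3\le J_v(p_v)\le2+2a_v-3a_v+1 .
\]
Hence $a_v\le6$, and~\eqref{eq:coarse} yields $|g(v)-f(v)|\le1+\sqrt6<4$.

Next, the first-order condition for $p_v$ says that
\[
|f(z)|^2-2\langle g(v),f(z)\rangle-\phi_v(z)-\eta\log p_v(z)
\]
does not depend on $z$. Let $uv$ be an edge, and write $\delta=p_u-p_v$ and $\psi=\phi_v-\phi_u$. Subtract the conditions for $u$ and $v$, multiply by $\delta(z)$, and sum over $z$. Since $\sum_z\delta(z)=0$, we obtain
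\begin{equation}\label{eq:foc}
2|g(u)-g(v)|^2+\eta\sum_z\delta(z)\log\frac{p_u(z)}{p_v(z)}=\sum_z\delta(z)\psi(z).
\end{equation}
Define $\Delta,B\ge0$ by
\[
\Delta^2=\sum_z\frac{\delta(z)^2}{p_u(z)+p_v(z)}\le2,\qquad B^2=\sum_z(p_u(z)+p_v(z))\psi(z)^2 .
\]
The right side of~\eqref{eq:foc} is at most $\Delta B$. The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$, valid for $a,b>0$, shows that the sum on the left is at least $2\Delta^2$. Thus
\[
2|g(u)-g(v)|^2\le\Delta B-2\eta\Delta^2\le\min\left\{\sqrt2B,\ \frac{B^2}{8\eta}\right\}.
\]
For either $x\in\{u,v\}$ we have $|\psi(z)|\le3(2\rho(x,z)+1)/M^2$. Since $a_x\le6$,
\[
\Big(\sum_zp_x(z)\psi(z)^2\Big)^{1/2}\le\frac{3(2\sqrt6M+1)}{M^2}\le\frac{18}M .
\]
So $B\le18\sqrt2/M$, and $2|g(u)-g(v)|^2\le\min\{36/M,\ 81/(\eta M^2)\}$.
\end{proof}

\subsection{Oblivious and adaptive speedup}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Taking traces shows that $\gamma_M(\G)\le M/(n-1)$. Theorem~\ref{thm:char}, together with~\eqref{eq:easy} and~\eqref{eq:pair}, gives $\gamma_M(\G)\le M^3\gamma_1(\G)$. By Theorem~\ref{thm:char} and~\eqref{eq:pair} again, the lower bound will follow from
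\begin{equation}\label{eq:power}
\sigma(\G^M)^2\lesssim1+\Lambda\,\sigma(\G)^2/M^2 .
\end{equation}
Let $f$ be $1$-Lipschitz on $\G^M$. Lemma~\ref{lem:smooth} gives
\[
\sqrt{\Var f}\le4+\sqrt{41\min\{M,\log(2n/M)\}}\;\sigma(\G)/M,
\]
which handles the first two terms in $\Lambda$.

For the third, let $\mu$ be an optimal distribution on single edges, and put $\ve A=\ve I-\E_\mu\ve P_\tau$. This matrix is symmetric and stochastic, and its eigenvalues on $\ve 1^\perp$ lie in $[0,1-\gamma_1(\G)]$. Let $(X_t)$ be the chain with transition matrix $\ve A$ and a uniform start. In one step it crosses an edge with probability $1/n$ and otherwise stays put, so $\E\rho(X_0,X_1)^2=1/n$. Take $t=\lceil1/\gamma_1(\G)\rceil\le4n\sigma(\G)^2$. Then
\[
\E|f(X_0)-f(X_t)|^2=\frac2n\langle f,(\ve I-\ve A^t)f\rangle\ge2(1-e^{-1})\Var f\ge\Var f .
\]
By~\eqref{eq:coarse} and~\eqref{eq:type}, the left side is at most
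\[
2+\frac{2\theta(\G)^2t}{nM^2}\le2+\frac{8\theta(\G)^2\sigma(\G)^2}{M^2}.
\]
This proves~\eqref{eq:power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Lemma~\ref{lem:dual}(3), Proposition~\ref{prop:K} and~\eqref{eq:floor} give $\cost^{\rm ad}(\B_M)\asymp n\,s(\G^M)^2$. The greedy rule in the proof of that lemma attains this order using $\mathcal D_M$. Each of its iterations costs at least $M/9$, so it needs $O(n\,s(\G^M)^2/M)$ iterations.

It remains to estimate $s(\G^M)$. For a real-valued $f$ that is $1$-Lipschitz on $\G^M$, use McShane's formula~\cite{mcshane} and put
\[
g(v)=\min_{z\in\V}\{f(z)+\rho(v,z)/M\}.
\]
This function is $(1/M)$-Lipschitz on $\G$, and $f-1\le g\le f$ by~\eqref{eq:coarse}. Hence $s(\G^M)\le1+s(\G)/M$. Together with~\eqref{eq:floor} and~\eqref{eq:easy}, this gives $s(\G^M)^2\asymp1+s(\G)^2/M^2$.
\end{proof}

For many networks the optimal cost has a closed form. Let $\bar\rho^{\,2}=n^{-2}\sum_{u,v}\rho(u,v)^2$.

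\begin{corollary}\label{cor:minor}
On every graph, $\cost(\B_M)\lesssim n+n\bar\rho^{\,2}/M^2$. If $\G$ has no $K_q$ minor, then both $\cost(\B_M)$ and $\cost^{\rm ad}(\B_M)$ have exactly this order, with constants depending only on $q$.
\end{corollary}

\begin{proof}
Since $\Var f=\frac1{2n^2}\sum_{u,v}|f(u)-f(v)|^2$, inequality~\eqref{eq:coarse} gives $s(\G^M)^2\le\sigma(\G^M)^2\le1+\bar\rho^{\,2}/M^2$. Biswal, Lee and Rao~\cite{blr} showed that a graph with no $K_q$ minor has a real-valued $1$-Lipschitz function of variance at least $c_q\bar\rho^{\,2}$, where $c_q>0$ depends only on $q$. Now apply Theorems~\ref{thm:char} and~\ref{thm:adaptive}, with~\eqref{eq:floor} and~\eqref{eq:easy}.
\end{proof}

Thus blocks whose size is the root mean square distance reach the optimal cost $O(n)$ on every network. On planar networks, cost $O(n)$ requires blocks of that order. On the square lattice the optimal cost is $\asymp n+n^2/M^2$, which interpolates between the results of~\cite{boyd} and~\cite{bdtv}.

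\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $L$ be odd and let $1\le j\le D$ be integers. Obtain $\G$ from the cube $\{0,1\}^D$ by replacing each edge with a path of length $L$, and let $M=jL$. Then
\[
\gamma_M(\G)\le\frac{2j}D\cdot\frac Mn\le\frac4j\,M^3\gamma_1(\G).
\]
\end{proposition}

\begin{proof}
Let $\pi(v)\in\{0,1\}^D$ be the corner nearest to $v$. It is within distance $(L-1)/2$ of $v$, and all corners have equally many preimages. If $\rho(u,v)\le M$, then $\rho(\pi(u),\pi(v))<(j+1)L$, so the two corners differ in at most $j$ coordinates. Thus $\pi/\sqrt j$ is $1$-Lipschitz on $\G^M$, and its variance is $D/(4j)$. Theorem~\ref{thm:char} gives the first inequality.

If $f$ is $1$-Lipschitz on $\G$, the Poincar\'e inequality on the cube gives $\Var(f\circ\pi)\le DL^2/4$. Hence $\sigma(\G)\le L/2+L\sqrt D/2\le L\sqrt D$. By~\eqref{eq:pair}, $M^3\gamma_1(\G)\ge Mj^2/(2nD)$, which is the second inequality.
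\end{proof}

Suppose that a bound $\gamma_M\ge c\min\{M/n,\ M^3\gamma_1/\Lambda'\}$ holds on these graphs, with $0<c\le1$. Proposition~\ref{prop:sharp} then forces $\Lambda'\ge cj/4$ whenever $j\le cD/4$. For $L=1$ we have $j=M$. For any $L$, large $D$ and $j=\lfloor cD/4\rfloor$, we have $j\gtrsim c\log(2n/M)$, because $n\le2^DDL$. So both of the first two terms in $\Lambda$ have the right order.

\section{Sampling from Special Families of Blocks}\label{sec:sampling}

We now prove Theorem~\ref{thm:families}, and then give a sampling rule that needs no semidefinite program.

\subsection{Independent edge set and clique blocks}

\begin{proof}[Proof of Theorem~\ref{thm:families}(1)]
Let $\B$ consist of the node-disjoint unions of cliques, which include the independent edge sets. Any two nodes in a component of such a block are adjacent in $\G$. Hence~\eqref{eq:half} holds for every map that is $1$-Lipschitz on $\G$, and $K(\B)\ge2n\sigma(\G)^2$. Since $\B$ contains the single edges, equality holds, and $K(\B)=1/\gamma_1(\G)$ by~\eqref{eq:pair}. Apply Lemma~\ref{lem:dual}.
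\end{proof}

\subsection{Path blocks}

\begin{proof}[Proof of Theorem~\ref{thm:families}(2)]
The first inequality holds because $\mathcal P_M\subseteq\B_M$. For the second, by Lemma~\ref{lem:dual} and Theorem~\ref{thm:char}, it suffices to show that every $f$ admissible for $\mathcal P_M$ satisfies
\begin{equation}\label{eq:pathgoal}
\sqrt{\Var f}\lesssim\sigma(\G^M)+\log(2M).
\end{equation}
If a path $\pi$ has $k\le M$ edges and $A$ is a nonempty set of its nodes, then~\eqref{eq:means} gives
\begin{equation}\label{eq:bmo}
|f_A-f_\pi|^2\le k/|A| .
\end{equation}
Let $v$ be an endpoint of $\pi$. Repeatedly replace the current path, which has $a$ nodes, by its $\lceil a/2\rceil$ nodes nearest to $v$ along the path. By~\eqref{eq:bmo}, each replacement moves the mean by at most $\sqrt2$. Therefore
\[
|f(v)-f_\pi|\le b:=\sqrt2\,\lceil\log_2(M+1)\rceil .
\]
In particular, $f$ is $2b$-Lipschitz on $\G^M$. This proves~\eqref{eq:pathgoal} if $M<8$, or if $\G$ has diameter at most $M$.

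Otherwise put $\ell=\lfloor M/8\rfloor$. The diameter exceeds $8\ell$, so each node $v$ is the start of a shortest path $\pi_v$ with $4\ell$ edges. Let $g(v)=f_{\pi_v}$, so that $|f(v)-g(v)|\le b$.

Suppose that $\rho(u,v)\le\ell$. Let $A$ be the subpath formed by the first $\ell$ edges of $\pi_u$, and let $B$ be the subpath formed by the last $\ell$ edges of $\pi_v$. The nodes of $A$ are within distance $2\ell$ of $v$, and those of $B$ are at distance at least $3\ell$ from $v$. So $A$ and $B$ are disjoint. A shortest path $\omega$ from $A$ to $B$ has at most $4\ell$ edges, and meets $A$ and $B$ only at its endpoints. These endpoints divide each of $A$ and $B$ into two subpaths. Let $A'$ and $B'$ be the longer ones, so that each has more than $\ell/2$ nodes. Then $A'$, $\omega$ and $B'$ together form a path $\pi$ with at most $6\ell\le M$ edges. Four applications of~\eqref{eq:bmo} give
\[
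|g(u)-g(v)|\le|f_{\pi_u}-f_{A'}|+|f_{A'}-f_\pi|+|f_\pi-f_{B'}|+|f_{B'}-f_{\pi_v}|\le2\sqrt8+2\sqrt{12}<13 .
\]
Since $M\le15\ell$, the map $g$ is $195$-Lipschitz on $\G^M$. Hence $\sqrt{\Var f}\le b+195\sigma(\G^M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}(3)]
Take a path with nodes $0,1,\dots,M$, which we call the spine. Attach the other $n-M-1$ nodes as leaves, divided as evenly as possible between $0$ and $M$. Each end receives at least $n/4$ leaves. The diameter is $M+2$, so $\cost(\B_M)\lesssim n$ by Corollary~\ref{cor:minor}.

Define $f(i)=\log(i+1)$ on the spine, and give each leaf the value of its neighbor. The pairs of leaves at opposite ends show that $\Var f\ge\frac1{16}\log^2(M+1)$. Any path $\tau$ meets the spine in an interval $\{a,\dots,a+j-1\}$ with $1\le j\le2|\tau|$. It contains at most two leaves, whose values repeat values on this interval. Measuring deviations from $\log(a+j)$ instead of from the mean, we obtain
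\[
\norm{\ve P_\tau f}^2\le3\sum_{i=1}^j\log^2\frac{a+j}{a+i}\le3\sum_{i=1}^j\log^2\frac ji\le3j\int_0^1\log^2x\,dx=6j\le12\,w(\tau).
\]
So $f/\sqrt{12}$ is admissible for $\mathcal P$, and $K(\mathcal P)\ge K_1(\mathcal P)\ge n\log^2(M+1)/192$. Lemma~\ref{lem:dual} completes the proof of (3).

The final assertion of the theorem follows from (2) with $M=n-1$, and from (3) with $M=\lfloor n/3\rfloor-1$ when $n\ge6$.
\end{proof}

\subsection{Random walk blocks}

Let $\ve A$ be a symmetric, stochastic, positive semidefinite matrix supported on the diagonal and the edges of $\G$, with spectral gap $\lambda>0$. The lazy Metropolis matrix is one example. The associated pairwise protocol picks a uniform node $u$ and averages it with a node drawn from row $u$ of $\ve A$. Its rate is $\lambda/n$.

For $M\ge5$, Algorithm~\ref{alg:walk} turns this protocol into a block protocol, using the clusters and dumbbells of Section~\ref{sec:optimal}. The walk serves only to select a node $v$. The averaging then takes a shortest path to $v$, so the walk can be much longer than the block.

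\begin{algorithm}[H]
\caption{Random Walk Block Sampling}\label{alg:walk}
\begin{algorithmic}[1]
\Procedure{Sample}{$\G,\ve A,\lambda,M$}
\State $h\gets\lfloor M/5\rfloor$ and $t\gets\max\{h,\lfloor h^2/(2\log(8n/\lambda))\rfloor\}$.
\State With probability $1/2$, \textbf{return} a uniformly random cluster.
\State Draw $u$ uniformly, and let $v$ be the end of a $t$-step walk from $u$ with transition matrix $\ve A$.
\State \textbf{return} $\tau_{uv}$ if $\rho(u,v)\le h$, and $S(u)$ otherwise.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:walk}
The distribution $\mu$ sampled by Algorithm~\ref{alg:walk} satisfies
\[
\gamma(\mu)\gtrsim\min\left\{\frac Mn,\ \frac{M^3}{\min\{M,\log(8n/\lambda)\}}\cdot\frac\lambda n\right\}.
\]
\end{proposition}

\begin{proof}
Let $f$ be real-valued, and put $g(v)=f_{S(v)}$, $F=\E_\mu\norm{\ve P_\tau f}^2$ and $\lambda_t=1-(1-\lambda)^t\ge\lambda$. Each cluster is drawn with probability at least $h/(4n)$, so~\eqref{eq:within} gives $\norm{f-g}^2/n\le4F/h$.

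The Carne--Varopoulos bound~\cite{carne} states that $(\ve A^t)_{uv}\le2e^{-\rho(u,v)^2/(2t)}$. Also $(\ve A^t)_{uv}=0$ when $\rho(u,v)>t$. By the choice of $t$, it follows that $(\ve A^t)_{uv}\le\lambda/(4n)$ whenever $\rho(u,v)>h$. The pair drawn in line 4 satisfies
\[
\E(g(u)-g(v))^2\ge2\lambda_t\Var g,
\]
and the pairs with $\rho(u,v)>h$ contribute at most $\frac\lambda2\Var g$ to this expectation. Line 4 is reached with probability $1/2$, so~\eqref{eq:between} gives $F\ge\frac12\cdot\frac h4\cdot\frac32\lambda_t\Var g$. Combining the two estimates,
\[
\Var f\le\frac2n\norm{f-g}^2+2\Var g\le\frac{8F}h+\frac{32F}{3h\lambda_t}\le\frac{19F}{h\lambda_t}.
\]
Hence $\gamma(\mu)\ge h\lambda_t/(19n)$. Finally, $h\ge M/9$, $\lambda_t\ge\frac12\min\{1,t\lambda\}$ and $t\gtrsim M^2/\min\{M,\log(8n/\lambda)\}$.
\end{proof}

\section{Conclusions}

Up to constant factors, the best block gossip protocol with blocks of $M$ edges has the cost of the best pairwise protocol on $\G^M$, and dumbbell-shaped trees attain it. Until the rate saturates, this reduces the number of iterations by nearly $M^3$ and the number of messages by nearly $M^2$, on every network. Of the three standard families, only paths share this gain, and they do so up to a sharp additive term of order $n\log^2(2M)$.

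We have measured total communication and assumed reliable links. Our results do not determine the least number of parallel rounds when many disjoint blocks act at once. Nor do they identify the blocks that best balance speed against accuracy under the edge errors modeled in~\cite{hjy}.

\end{document}
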